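\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath,colonequals,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\embolden}[1]{\textbf{#1}}

\begin{document}

\title{Tree/Endofunction Couplings and\\ a Cube Root Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The R\'{e}nyi-Joyal bijection turns a random mapping of the complete graph into a uniformly random tree by discarding one edge per cycle. We show that Eulerian digraphs on $n$ vertices can require order $n^{1/3}$ edges per cycle. For all $k\geq4$ and $n\geq8k$, we construct one whose random mapping has $\Theta(k)$ cycles on average, and on which every coupling of the mapping with a uniform oriented spanning tree changes at least $n^{1/3}k^{2/3}/8$ edges on average. Both exponents are optimal: for every Eulerian digraph we give a coupling within a factor $O((\log n)^{5/3})$ of this bound. It follows that, on Eulerian digraphs, limit theorems for Lipschitz statistics at scale $\sqrt n$ pass from mappings to trees up to a threshold of $n^{1/4+o(1)}$ cycles.
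\end{abstract}
\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{secintro}

Let $D$ be a strongly connected digraph on a set $V$ of $n$ vertices, possibly with loops but without parallel edges. The \textbf{random mapping} $f\colon V\to V$ of $D$ sends each vertex independently to a uniformly random out-neighbor. Let $c(f)$ be its number of cycles. A \textbf{tree} of $D$ rooted at $r$ is a spanning tree with all edges directed towards $r$, and we regard it as a function $T\colon V\setminus\{r\}\to V$. Let $E(f)$ and $E(T)$ be the multisets of edges of $f$ and $T$, with directions forgotten. When $D$ is complete, Heilman \cite{heilman20} used the R\'{e}nyi-Joyal bijection to produce a uniformly random tree $T$ from $f$ with
\begin{equation}\label{heileq}
\abs{E(f)\,\Delta\,E(T)}\leq2c(f).
\end{equation}
He did the same after deleting all edges inside a given vertex set, and he used this to carry concentration inequalities from $f$ over to $T$.

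A tree omits an edge from each cycle, so the left side of \eqref{heileq} is never less than $2c(f)-1$. The room for improvement therefore lies in the class of digraphs. Both digraphs above are \textbf{Eulerian}, meaning that they are strongly connected and every vertex has equal in-degree and out-degree. The purpose of this paper is to find what replaces \eqref{heileq} on a general Eulerian digraph. Up to logarithmic factors, the worst case answer is $n^{1/3}(\E c(f))^{2/3}$.

\subsection{History of Edge-Preserving Correspondences}

Joyal's proof of Cayley's formula \cite{joyal81} keeps every edge of a mapping that is not on a cycle. E\u{g}ecio\u{g}lu and Remmel \cite{er86} gave a bijection that cuts each cycle only once, as does the bijection in \cite{heilman20}. Their construction was extended to complete multipartite graphs, and then to filtered digraphs by Remmel and Williamson \cite{rw02}. All of these constructions link the cut cycles together, so they need a host graph that contains the linking edges.

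On a general digraph, the number of trees need not divide the number of mappings, so we consider couplings. A bijection as in \cite{heilman20} is a special case of a coupling, so our lower bound also applies to bijections.

\subsection{Transport Inequalities on Random Trees}

Let $e^{-\Lambda}$ be the probability that $f$ restricted to $V\setminus\{r\}$ is a tree. The closest earlier results known to us are the following.
\begin{itemize}
\item Marton's inequality \cite{marton86} couples $f$ and $T$ with $O(1+\sqrt{n\Lambda})$ expected edge changes, on any digraph. M\'{e}sz\'{a}ros and Peled \cite{mp26} used it to obtain $O(n\log d/\sqrt d)$ changes on undirected graphs of minimum degree $d\geq2$.
\item Braverman, Garg and Zamir \cite{bgz21} found a threshold with exponent $1/3$ for the sensitivity of read-once branching programs to a small bias in their input. These programs are acyclic Markov chains. We do not use their results, but our example is a cyclic version of the program that counts heads.
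\end{itemize}
Marton's inequality uses only the probability of the event that $f$ is a tree. When $\Lambda\geq1$ its bound has order at least $\sqrt n$, which is as large as the fluctuations one would like to transfer.

\subsection{Our Contribution}

Throughout, $K\colonequals\E c(f)$. We call a random tree \textbf{uniform} if, given its root, it is uniformly distributed among the trees with that root. The root may be fixed or random, and in a coupling it may depend on $f$.

\begin{theorem}[\embolden{Lower Bound}]\label{thmlower}
Let $k\geq4$ and $n\geq8k$ be integers. There is an Eulerian digraph on $n$ vertices, with out-degrees at most $2$ and with $k/2\leq K\leq3k$, such that every coupling of its random mapping $f$ with a uniform tree $T$ satisfies
$$\E\abs{E(f)\,\Delta\,E(T)}\geq\tfrac18\,n^{1/3}k^{2/3}.$$
\end{theorem}

\begin{theorem}[\embolden{Optimality of the Exponents}]\label{thmupper}
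For every Eulerian digraph on $n\geq3$ vertices and every vertex $r$, there is a coupling of $f$ with the uniform tree $T$ rooted at $r$ such that
$$\E\abs{E(f)\,\Delta\,E(T)}\leq55\,n^{1/3}K^{2/3}(\log n)^{5/3}.$$
\end{theorem}

We do not know whether a logarithmic factor is necessary. Without the Eulerian assumption, order $n$ changes can be needed when $K=1$ (Example \ref{noneuler}).

Theorem \ref{thmupper} follows from a result on arbitrary Markov chains. Let $P$ be a stochastic matrix on $V$ under which $r$ can be reached from every vertex. Let the $f(v)$ be independent with laws $P(v,\cdot)$, and let $T$ have the law of $f|_{V\setminus\{r\}}$ conditioned on being a tree. Define $\Lambda$ as above, and put
$$H\colonequals1+\sum_{v\neq r}\E_v[\text{number of visits to $v$ before the chain hits $r$}].$$
Here the visit at time $0$ counts. We will see that $n\leq H\leq ne^{\Lambda}$.

\begin{theorem}[\embolden{Cube Root Transport Inequality}]\label{thmgeneral}
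For all such $P$ and $r$ with $n\geq3$, there is a coupling of $f$ and $T$ such that
$$\E\,\#\{v\neq r\colon f(v)\neq T(v)\}\leq3\,n^{1/3}(\log H)^{1/3}(2\Lambda\log n+3)^{2/3}.$$
\end{theorem}

\subsection{The Main Application}

Call a real function $g$ of edge multisets \textbf{Lipschitz} if $\abs{g(A)-g(B)}\leq\abs{A\,\Delta\,B}$ for all $A,B$. We write $g(f)$ and $g(T)$ for its values on $E(f)$ and $E(T)$. The following corollary locates the point at which transferring estimates from mappings to trees stops working at scale $\sqrt n$.

\begin{cor}[\embolden{Threshold for Transferring Limit Theorems}]\label{mainapp}
\hfill
\begin{itemize}
\item[(i)] Take Eulerian digraphs with $n\to\infty$ and $K=o(n^{1/4}(\log n)^{-5/2})$, uniform trees $T$, and Lipschitz functions $g$. Then $\E g(T)-\E g(f)=o(\sqrt n)$. If one of
$$\frac{g(f)-\E g(f)}{\sqrt n},\qquad\frac{g(T)-\E g(T)}{\sqrt n}$$
converges in distribution, then the other converges to the same limit.
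\item[(ii)] Let $k=k(n)\leq n/8$ be integers with $k/n^{1/4}\to\infty$. There are Eulerian digraphs on $n$ vertices with $K\leq3k$, and Lipschitz functions $g$, such that
$$\P(\abs{g(f)-\E g(f)}>t)\leq2e^{-t^2/(2n)},\qquad\forall\,t>0,$$
while $(\E g(T)-\E g(f))/\sqrt n\to\infty$ for every choice of uniform trees $T$.
\end{itemize}
\end{cor}

\subsection{Organization}

\begin{itemize}
\item Section \ref{seclower} constructs the digraphs of Theorem \ref{thmlower}.
\item Section \ref{secwalks} compares the laws of $T(v)$ and $f(v)$, one vertex at a time. Its conclusion, Proposition \ref{threehalves}, is the source of the exponent $1/3$ in the upper bounds.
\item Section \ref{secalg} describes the coupling and proves Theorem \ref{thmgeneral}.
\item Section \ref{seccycles} bounds $\Lambda$ and $H$, and deduces Theorem \ref{thmupper} and Corollary \ref{mainapp}.
\item The Appendix, Section \ref{secapp}, states the standard results that we use.
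\end{itemize}

\section{Trees That Are Far From Mappings}\label{seclower}

\subsection{One Cylinder}

A tree has to drift towards its root, and a mapping does not. We measure this drift on a cylinder that is just long enough for the mapping to have few cycles.

\begin{definition}[\embolden{Cylinder}]
Let $\ell\geq2$ be even and let $L\colonequals\ell^2$. The digraph $B_\ell$ has vertex set
$$\{(t,i)\in(\Z/L\Z)\times\{0,\ldots,\ell\}\colon t+i\text{ is even}\}.$$
We call $t$ the \textbf{layer} and $i$ the \textbf{height} of $(t,i)$. There is an \textbf{up edge} $(t,i)\to(t+1,i+1)$ when $i<\ell$, and a \textbf{down edge} $(t,i)\to(t+1,i-1)$ when $i>0$. Put $o\colonequals(0,0)$. For a set $A$ of edges, let
$$g(A)\colonequals\#\{\text{down edges in }A\}-\#\{\text{up edges in }A\}.$$
\end{definition}

The cylinder has $\ell^2(\ell+1)/2\leq\ell^3$ vertices. Its in-degrees and out-degrees are $1$ at heights $0$ and $\ell$, and $2$ elsewhere. Its underlying graph is connected, so it is Eulerian. Since $L\geq4$, no two edges join the same pair of vertices.

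\begin{lemma}[\embolden{Few Cycles}]\label{fewcycles}
The random mapping of $B_\ell$ satisfies $\E c(f)\leq2.1$.
\end{lemma}
\begin{proof}
Distinct vertices of one layer differ in height by at least $2$, and each edge changes height by $1$. So $f^L$ maps layer $0$ to itself and is nondecreasing in height. Its periodic points in that layer are therefore fixed points. Every cycle of $f$ meets layer $0$, so $c(f)$ is at most the number of these fixed points.

The first $L$ steps of an orbit leave from distinct layers, so they use independent choices. The heights along them form a simple random walk on the path $\{0,\ldots,\ell\}$. Its transition matrix $Q$ has eigenvalues $\cos(\pi j/\ell)$ for $0\leq j\leq\ell$. Since $\cos x\leq e^{-x^2/2}$ on $[0,\pi/2]$,
\[
\E c(f)\leq\operatorname{tr}Q^L=\sum_{j=0}^{\ell}\cos^L(\pi j/\ell)\leq2\sum_{j\geq0}e^{-\pi^2j^2/2}\leq2.1.\qedhere
\]
\end{proof}

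\begin{lemma}[\embolden{Drift of a Tree}]\label{drift}
Let $T$ be the uniform tree of $B_\ell$ rooted at a vertex of height $i$. Then $\E g(T)=\ell-2i$.
\end{lemma}
\begin{proof}
Give up edges weight $x>0$ and down edges weight $1$. Let $F_v(x)$ be the total weight of the trees rooted at $v$. The function $(t,i)\mapsto x^i$ solves the balance equations of Theorem \ref{mctt}, since the flow into $(t,i)$ and the flow out of $(t,i)$ both equal
$$x^i1_{\{i>0\}}+x^{i+1}1_{\{i<\ell\}}.$$
Therefore $F_{(t,i)}(x)=x^iF_o(x)$. Taking logarithmic derivatives at $x=1$ shows that moving the root from $o$ to $(t,i)$ increases the expected number of up edges by $i$. All trees have the same number of edges, so $\E g(T)=a-2i$, where $a$ is the value for the root $o$.

The reflection $(t,i)\mapsto(t,\ell-i)$ is an automorphism of $B_\ell$ that exchanges up and down edges. Hence $a-2\ell=-a$, that is, $a=\ell$.
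\end{proof}

\subsection{Many Cylinders}

On one cylinder, the drift vanishes if the root is placed at height $\ell/2$. On several cylinders, the root can affect only one of them.

\begin{proof}[Proof of Theorem \ref{thmlower}]
Let $\ell$ be the largest even integer with $\ell\leq(n/k)^{1/3}$. Then $\ell\geq2$ and $\ell\geq(n/k)^{1/3}/2$. Take $k$ disjoint copies of $B_\ell$, and add new vertices until there are $n$ in total. Add a directed cycle, called the spine, through the new vertices and the $k$ copies of $o$. The resulting digraph $D$ is Eulerian, its out-degrees are at most $2$, and no two of its edges join the same pair of vertices. Let spine edges contribute $0$ to $g$. An undirected edge determines its direction, so $g$ is Lipschitz.

\textbf{Number of cycles}. A cycle of $D$ is either the spine or a cycle in one cylinder. A cycle of the second kind is no more likely to occur in $f$ than in the random mapping of $B_\ell$. Lemma \ref{fewcycles} gives $K\leq2.1k+1\leq3k$. A cylinder contains a cycle of $f$ whenever its copy of $o$ chooses the up edge, so $K\geq k/2$.

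\textbf{Mean for the mapping}. Vertices of height strictly between $0$ and $\ell$ contribute $0$ to $\E g(f)$. Those of height $\ell$ contribute $1$. Those of height $0$ contribute $-1$, except that each copy of $o$ contributes $-1/2$. The two extreme heights have equally many vertices, so $\E g(f)=k/2$.

\textbf{Mean for the tree}. Condition on the root $r$. Each cylinder meets the rest of $D$ only in its copy of $o$. So a tree of $D$ amounts to a free choice of a tree in each cylinder, rooted at $r$ if the cylinder contains $r$ and at $o$ otherwise. The spine edges are forced. Lemma \ref{drift} then gives $\E g(T)\geq k\ell-2\ell$.

Since $k\geq4$ and $\ell\geq2$, we conclude that
\begin{equation}\label{gap}
\E g(T)-\E g(f)\geq k\ell-2\ell-\frac k2\geq\frac{k\ell}{4}\geq\frac18\,n^{1/3}k^{2/3}.
\end{equation}
The left side is at most $\E\abs{E(f)\,\Delta\,E(T)}$ in every coupling.
\end{proof}

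\begin{example}\label{noneuler}
Let $V=\{1,\ldots,n\}$ with $n\geq3$. Take the edges $i\to i+1$ for $i<n$, and $i\to1$ for all $i$. Every cycle contains $1$, so $c(f)=1$. The only tree rooted at $n$ is the path $1\to2\to\cdots\to n$. Each edge $\{i,i+1\}$ with $2\leq i<n$ is absent from $f$ with probability $1/2$. So $\E\abs{E(f)\,\Delta\,E(T)}\geq(n-2)/2$ on this non-Eulerian digraph.
\end{example}

\section{Inequalities From Walks to Trees}\label{secwalks}

In this section, $P$, $r$, $f$ and $T$ are as in Theorem \ref{thmgeneral}. For $v\neq r$, let
$$\delta(v)\colonequals\sum_{u\in V}\max\big(\P(T(v)=u)-P(v,u),\,0\big)$$
be the total variation distance between the laws of $T(v)$ and $f(v)$. Pinsker's inequality bounds $\sum_v\delta(v)^2$ in terms of $\Lambda$. We will lower the exponent from $2$ to $3/2$.

\subsection{Branches}

For a walk or a set of edges $A$, let $w(A)$ be the product of $P(v,u)$ over its edges $(v,u)$, counted with multiplicity. A \textbf{path} is a walk with distinct vertices. For $r\in U\subseteq V$, define
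$$Z(U)\colonequals\P(\text{every cycle of $f$ meets }U).$$
The event here depends only on $f|_{V\setminus U}$. The function $Z$ is nondecreasing, with $Z(\{r\})=e^{-\Lambda}>0$ and $Z(V)=1$. In the argument of $Z$ we identify a path or cycle with its vertex set.

For $v\notin U$, let $G_U(v)$ be the total weight of the closed walks from $v$ that avoid $U$, including the walk of length zero. This is the diagonal entry at $v$ of the inverse of the submatrix of $I-P$ indexed by $V\setminus U$. Theorem \ref{mtt} and Cramer's rule give
\begin{equation}\label{cramer}
G_U(v)=\frac{Z(U\cup\{v\})}{Z(U)},\qquad H=\sum_{v\in V}\frac{Z(\{r,v\})}{Z(\{r\})}.
\end{equation}
In particular, $n\leq H\leq ne^\Lambda$.

Let $S$ be a tree directed towards $r$ on a vertex set $U\subseteq V$. If $f$ contains $S$, then $f|_{V\setminus\{r\}}$ is a tree exactly when every cycle of $f$ meets $U$. By independence,
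\begin{equation}\label{subtree}
\P(S\subseteq T)=w(S)\,Z(U)/Z(\{r\}).
\end{equation}
The \textbf{branch} $T_v$ is the path of $T$ from $v$ to $r$. For a path $\beta$ from $v\neq r$ to $r$, put $\Gamma(\beta)\colonequals G_{\beta\setminus\{v\}}(v)\geq1$.

\begin{lemma}\label{onevertex}
For every $v\neq r$, we have $\delta(v)\leq\E\log\Gamma(T_v)$.
\end{lemma}
\begin{proof}
Let the path $\beta$ consist of the edge $(v,u)$ followed by a path $\beta'$ to $r$. By \eqref{cramer} and \eqref{subtree},
$$\P(T_v=\beta)/\Gamma(\beta)=P(v,u)\,\P(T_u=\beta').$$
Summing over the paths $\beta'$ from $u$ that avoid $v$ gives $\E[1_{\{T(v)=u\}}/\Gamma(T_v)]\leq P(v,u)$. Hence
$$\P(T(v)=u)-P(v,u)\leq\E\big[1_{\{T(v)=u\}}(1-1/\Gamma(T_v))\big].$$
The right side is nonnegative. Take positive parts, sum over $u$, and use $1-1/x\leq\log x$.
\end{proof}

\subsection{Loop Insertion}

\begin{definition}[\embolden{Backward Erasure}]
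Let $x=(x_0,\ldots,x_\zeta)$ be a walk that ends at its first visit to $r$. Define paths $\beta_t$ from $x_t$ to $r$ as follows. Set $\beta_\zeta\colonequals(r)$. If $x_t\notin\beta_{t+1}$, then $\beta_t$ is $x_t$ followed by $\beta_{t+1}$. Otherwise, $\beta_t$ is the final segment of $\beta_{t+1}$ that starts at $x_t$. We call $\beta_t$ the \textbf{erasure} at time $t$. It depends only on $(x_t,\ldots,x_\zeta)$.
\end{definition}

When $x$ is a path, the next lemma is the usual decomposition of a walk into its loop-erasure and loops; see \cite{ll10,wilson96}. We need a version in which only an initial part of $x$ is self-avoiding.

\begin{lemma}[\embolden{Loop Insertion}]\label{insertion}
Let $x$ be as above, and let $j<\zeta$ be such that $x_0,\ldots,x_j$ are distinct. For $0\leq t\leq j$, let $\omega_t$ be a closed walk from $x_t$, possibly of length zero, that avoids $\beta_t\setminus\{x_t\}$. Form a walk $x'$ by replacing $x_t$ with $\omega_t$ for each $t\leq j$. Let $j'$ be the time at which $\omega_j$ ends in $x'$. Then:
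\begin{itemize}
\item[(i)] At the first and last times of $\omega_t$, the erasure of $x'$ is $\beta_t$.
\item[(ii)] The pair $(x',j')$ determines $(x,j,\omega_0,\ldots,\omega_j)$.
\end{itemize}
\end{lemma}
\begin{proof}
Each $\omega_t$ avoids $r$, so $x'$ also ends at its first visit to $r$. The erasure of $x'$ at time $j'$ is $\beta_j$. Suppose the erasure is $\beta_t$ at the last time of $\omega_t$. As we go backwards through $\omega_t$, the erasure keeps $\beta_t$ as a final segment, because $\omega_t$ avoids $\beta_t\setminus\{x_t\}$. At the first time of $\omega_t$ the walk is at $x_t$, so the erasure is exactly $\beta_t$. If $t>0$, it is $\beta_{t-1}$ one step earlier. This proves (i).

For (ii), we recover the closed walks in reverse order. Suppose we know the last time $e$ of $\omega_t$. Then we know $v\colonequals x_t$, and we know $\beta_t$ by (i). We claim that $\omega_t$ begins at the smallest $s\leq e$ such that
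\begin{equation}\label{recover}
x'_s=v\quad\text{and}\quad(x'_s,\ldots,x'_e)\text{ avoids }\beta_t\setminus\{v\}.
\end{equation}
The first time of $\omega_t$ satisfies \eqref{recover}. Suppose an earlier time $s$ does too. Then $s$ belongs to some $\omega_a$ with $a<t$. The vertices $x_a,\ldots,x_{t-1}$ all occur in $(x'_s,\ldots,x'_e)$, and they differ from $v$, so none of them lies on $\beta_t$. Thus $\beta_t$ is a final segment of $\beta_a$, and $v\in\beta_a\setminus\{x_a\}$. So $\omega_a$ avoids $v$, contradicting $x'_s=v$. This proves the claim.

If $\omega_t$ begins at time $0$, we are done. Otherwise the preceding closed walk ends one step earlier, and we repeat.
\end{proof}

Let $X$ be the Markov chain with matrix $P$, stopped at its hitting time $\zeta$ of $r$. Define
$$\tau\colonequals\min\{t\geq0\colon X_t\in\{r,X_0,\ldots,X_{t-1}\}\}\leq n.$$

\begin{lemma}[\embolden{Discrepancy Before the First Repetition}]\label{keylemma}
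For every $y\in V$,
$$\E_y\sum_{t<\tau}\delta(X_t)\leq\log H.$$
\end{lemma}
\begin{proof}
Let $\beta_t$ denote the erasures of $X$. We first check the known fact that $\beta_0$ has the law of $T_v$ when $X_0=v\neq r$. Apply Lemma \ref{insertion} to a path $\beta$ from $v$ to $r$, inserting closed walks at every vertex except $r$. The resulting walks are distinct, and they have erasure $\beta$ at time $0$. By \eqref{cramer}, their total weight telescopes to $w(\beta)Z(\beta)/Z(\{r\})$. So $\P_v(\beta_0=\beta)\geq\P(T_v=\beta)$ by \eqref{subtree}. Both sides sum to $1$ over $\beta$, so they are equal.

We may assume $y\neq r$. Apply Lemma \ref{insertion} to every trajectory of $X$ from $y$, with $j=\tau-1$. The allowed choices of $\omega_t$ have total weight $\Gamma(\beta_t)$, and $w(x')=w(x)\prod_tw(\omega_t)$. By (ii), the number of times a given walk $x'$ arises is at most its length. Therefore
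$$\E_y\prod_{t<\tau}\Gamma(\beta_t)\leq\E_y\zeta\leq H.$$
The last inequality holds because the expected number of visits to a vertex is largest when the chain starts there. Jensen's inequality gives $\E_y\sum_{t<\tau}\log\Gamma(\beta_t)\leq\log H$.

The event $\{t<\tau\}$ depends only on $X_0,\ldots,X_t$. Given these, $\beta_t$ has the law of a branch from $X_t$, by the Markov property. Lemma \ref{onevertex} then gives
$$\E_y[1_{\{t<\tau\}}\delta(X_t)]\leq\E_y[1_{\{t<\tau\}}\log\Gamma(\beta_t)].$$
Summing over $t$ finishes the proof.
\end{proof}

\subsection{The Three-Halves Inequality}

For $v\neq r$, let $S_v\colonequals\{u\colon\P(T(v)=u)>P(v,u)\}$, and define
$$b(v,u)\colonequals\sqrt{\delta(v)}\,\big(1_{\{u\in S_v\}}-P(v,S_v)\big).$$
Extend $b$ to walks and trees by summing over their edges. Then
\begin{equation}\label{bprops}
\sum_uP(v,u)b(v,u)=0\quad\forall\,v\neq r,\qquad\E b(T)=\sum_{v\neq r}\delta(v)^{3/2}.
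\end{equation}
Put $h\colonequals\log H$, $\lambda\colonequals h^{-1/2}$ and $M_t\colonequals b(X_0,\ldots,X_t)$.

\begin{lemma}\label{expmoment}
For every $y\in V$ and every stopping time $\sigma\leq\tau$, we have $\E_ye^{\pm\lambda M_\sigma}\leq\sqrt2$.
\end{lemma}
\begin{proof}
Let $A_t\colonequals\sum_{s<t}\delta(X_s)$. We bound the moments of $A_\tau$ by Khas'minskii's argument \cite{khas59}. If the chain restarted at time $s$ has repeated a vertex or hit $r$, then so has the original chain. So Lemma \ref{keylemma} gives
$$\E_y\Big[\sum_{s\leq t<\tau}\delta(X_t)\,\Big|\,X_0,\ldots,X_s\Big]\leq h\qquad\text{on }\{s<\tau\}.$$
Applying this $p$ times, starting with the last index,
$$\E_yA_\tau^p\leq p!\,\E_y\sum_{t_1\leq\cdots\leq t_p<\tau}\delta(X_{t_1})\cdots\delta(X_{t_p})\leq p!\,h^p.$$
Thus $\E_ye^{A_\tau/(2h)}\leq2$.

The function $b(v,\cdot)$ takes values in an interval of length $\sqrt{\delta(v)}$. By \eqref{bprops} and Lemma \ref{hoeffding}, the process $\exp(\pm2\lambda M_t-A_t/(2h))$ stopped at $\sigma$ is a supermartingale. The Cauchy-Schwarz inequality now gives
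\[
\E_ye^{\pm\lambda M_\sigma}\leq\big(\E_ye^{\pm2\lambda M_\sigma-A_\sigma/(2h)}\big)^{1/2}\big(\E_ye^{A_\tau/(2h)}\big)^{1/2}\leq\sqrt2.\qedhere
\]
\end{proof}

\begin{prop}[\embolden{Three-Halves Inequality}]\label{threehalves}
Under the assumptions of Theorem \ref{thmgeneral},
$$\sum_{v\neq r}\delta(v)^{3/2}\leq\sqrt{\log H}\,(2\Lambda\log n+3).$$
\end{prop}
\begin{proof}
We reveal $T$ in the order used by Wilson's algorithm \cite{wilson96}. List $V\setminus\{r\}$ as $y_1,\ldots,y_{n-1}$, and let $U_0\colonequals\{r\}$. Let $\gamma_j$ be the path of $T$ from $y_j$ to its first vertex in $U_{j-1}$, and let $U_j\colonequals U_{j-1}\cup\gamma_j$. Put $m_j\colonequals\log(Z(U_j)/Z(U_{j-1}))$. Then
$$b(T)=\sum_jb(\gamma_j),\qquad\sum_jm_j=\Lambda.$$
By \eqref{bprops}, it suffices to prove that
\begin{equation}\label{onebranch}
\lambda\,\E b(\gamma_j)\leq2(\log n)\,\E m_j+2\sqrt2/n,\qquad\forall\,1\leq j\leq n-1.
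\end{equation}

Condition on $\gamma_1,\ldots,\gamma_{j-1}$, and write $U\colonequals U_{j-1}$ and $y\colonequals y_j$. If $y\in U$, then $b(\gamma_j)=m_j=0$, so assume $y\notin U$. All sums below run over the paths $\gamma$ from $y$ that meet $U$ exactly in their last vertex. Let $m(\gamma)\colonequals\log(Z(U\cup\gamma)/Z(U))\geq0$. By \eqref{subtree}, the conditional probability that $\gamma_j=\gamma$ is $w(\gamma)e^{m(\gamma)}$. Let $\overline m$ and $\overline b$ be the conditional means of $m_j$ and $b(\gamma_j)$.

We compare $\gamma_j$ with an independent copy of the chain $X$ started at $y$. Let $\sigma$ be the minimum of $\tau$ and the hitting time of $U$, and let $B\colonequals\{X_\sigma\notin U\}$. Outside $B$, the walk $(X_0,\ldots,X_\sigma)$ is one of the paths $\gamma$, and each occurs with probability $w(\gamma)$. Using $e^m-1\leq me^m$,
$$q\colonequals\P_y(B)=1-\sum_\gamma w(\gamma)=\sum_\gamma w(\gamma)(e^{m(\gamma)}-1)\leq\overline m.$$
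Optional stopping gives $\E_yM_\sigma=0$, so that
\begin{equation}\label{split}
\overline b=\sum_\gamma w(\gamma)(e^{m(\gamma)}-1)b(\gamma)-\E_y[1_BM_\sigma].
\end{equation}

Maximizing $xz-e^z/n$ over $z$ shows that
$$xz\leq x(\log x+\log n-1)+e^z/n,\qquad\forall\,x\geq0,\ z\in\R,$$
where $0\log0=0$. Apply this with $x=e^{m(\gamma)}-1$ and $z=\lambda b(\gamma)$, and then with $x=1_B$ and $z=-\lambda M_\sigma$. Together with Lemma \ref{expmoment}, this gives
\begin{align*}
\lambda\sum_\gamma w(\gamma)(e^{m(\gamma)}-1)b(\gamma)&\leq\overline m+q(\log n-1)+\sqrt2/n,\\
-\lambda\,\E_y[1_BM_\sigma]&\leq q(\log n-1)+\sqrt2/n.
\end{align*}
Since $\log n\geq1$ and $q\leq\overline m$, \eqref{split} yields $\lambda\overline b\leq2\overline m\log n+2\sqrt2/n$. Taking expectations proves \eqref{onebranch}.
\end{proof}

\section{Algorithmic Description of the Coupling}\label{secalg}

We use Marton's sequential coupling \cite{marton86} in a random order. Proposition \ref{threehalves} applies at every step, because fixing some edges of $T$ amounts to changing the Markov chain. The new chain need not come from an Eulerian digraph, which is why Section \ref{secwalks} treats all chains.

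\begin{algorithm}[\embolden{Coupling a Mapping and a Tree}]\label{couplealg}
Sample $f(r)$ from $P(r,\cdot)$, and set $R\colonequals V\setminus\{r\}$. Repeat the following steps until $R$ is empty.
\begin{itemize}
\item[(i)] Choose $v$ uniformly from $R$.
\item[(ii)] Let $\mu$ be the conditional law of $T(v)$ given the values of $T$ chosen so far.
\item[(iii)] Sample $(f(v),T(v))$ from a coupling of $P(v,\cdot)$ and $\mu$ whose probability of disagreement equals their total variation distance. Remove $v$ from $R$.
\end{itemize}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thmgeneral}]
Given the order of the vertices, Algorithm \ref{couplealg} produces $f$ and $T$ with the correct laws. Consider the step at which $\abs{R}=j$, and let $a$ be the part of $T$ chosen so far. Form $P'$ from $P$ by replacing row $v$ with the point mass at $a(v)$, for each $v$ in the domain of $a$. Since $a$ extends to a tree of positive weight, $r$ can still be reached from every vertex. Given $a$, the tree $T$ has the law of the random tree of $P'$. Use primes for the quantities defined from $P'$.

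By H\"{o}lder's inequality and Proposition \ref{threehalves}, the conditional probability of disagreement at this step is
\begin{equation}\label{step}
\frac1j\sum_{v\in R}\delta'(v)\leq\Big(\frac1j\sum_{v\in R}\delta'(v)^{3/2}\Big)^{2/3}\leq j^{-2/3}(\log H')^{1/3}(2\Lambda'\log n+3)^{2/3}.
\end{equation}
Given $R$, the assignment $a$ has probability $w(a)Z'(\{r\})/Z(\{r\})$. Also, the sum of $w(a)Z'(U)$ over all assignments $a$ is $Z(U)$. Therefore
$$\E\,\frac{Z'(U)}{Z'(\{r\})}\leq\frac{Z(U)}{Z(\{r\})},\qquad\forall\,U\ni r.$$
Taking $U=\{r,v\}$ and summing over $v$ gives $\E H'\leq H$. Taking $U=V$ gives $\E e^{\Lambda'}\leq e^\Lambda$. By Jensen's inequality, $\E\log H'\leq\log H$ and $\E\Lambda'\leq\Lambda$. By H\"{o}lder's inequality, the expectation of \eqref{step} is then at most
$$j^{-2/3}(\log H)^{1/3}(2\Lambda\log n+3)^{2/3}.$$
Finally, $\sum_{j=1}^{n-1}j^{-2/3}\leq3n^{1/3}$.
\end{proof}

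\section{Cycle Counts}\label{seccycles}

\begin{lemma}[\embolden{Probability of Being a Tree}]\label{lambdabound}
In the setting of Theorem \ref{thmgeneral}, $\Lambda\leq K\log H+1$.
\end{lemma}
\begin{proof}
Let $N$ be the number of cycles of $f$ that avoid $r$. For a cycle $C$ avoiding $r$, put
$$\nu(C)\colonequals w(C)\,Z(\{r\}\cup C)/Z(\{r\}).$$
Since $G_U(v)$ is nonincreasing in $U$, \eqref{cramer} gives $w(C)Z(U\cup C)/Z(U)\leq\nu(C)$ whenever $r\in U$ and $C$ avoids $U$. So for disjoint cycles $C_1,\ldots,C_j$ avoiding $r$, the probability that they are exactly the cycles counted by $N$ is
$$w(C_1)\cdots w(C_j)\,Z(\{r\}\cup C_1\cup\cdots\cup C_j)\leq e^{-\Lambda}\nu(C_1)\cdots\nu(C_j),$$
with equality when $j\leq1$. If $N=1$, then for some $v$ every cycle meets $\{r,v\}$. By \eqref{cramer},
$$\sum_C\nu(C)=e^\Lambda\,\P(N=1)\leq H.$$
Combining these bounds with Jensen's inequality and $\E N\leq K$,
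\[
H^{-K}\leq\E H^{-N}\leq e^{-\Lambda}\prod_C\Big(1+\frac{\nu(C)}{H}\Big)\leq e^{1-\Lambda}.\qedhere
\]
\end{proof}

The next estimate is standard, and it is the only place where the upper bound uses the Eulerian assumption.

\begin{lemma}\label{hbound}
For simple random walk on an Eulerian digraph with $n\geq3$ vertices, $H\leq n^4$.
\end{lemma}
\begin{proof}
Fix $v\neq r$, and let $\phi(u)$ be the probability that the walk from $u$ hits $v$ before $r$. Then $\phi(v)=1$, $\phi(r)=0$, and $\phi=P\phi$ elsewhere. Since in-degrees equal out-degrees,
$$\frac12\sum_{u\to u'}(\phi(u)-\phi(u'))^2=\sum_{u\to u'}\phi(u)(\phi(u)-\phi(u'))=\deg(v)(1-P\phi(v))=\frac{\deg(v)}{G_{\{r\}}(v)}.$$
The Cauchy-Schwarz inequality along a path from $v$ to $r$ shows that the left side is at least $1/(2n)$. As $\deg(v)\leq n$, we get $G_{\{r\}}(v)\leq2n^2$, so $H\leq2n^3\leq n^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmupper}]
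Let $P$ be simple random walk. All trees rooted at $r$ have the same weight, so $T$ is uniform. We have $K\geq1$ and $\log n\geq1$, so Lemmas \ref{lambdabound} and \ref{hbound} give
$$\log H\leq4\log n,\qquad2\Lambda\log n+3\leq13K(\log n)^2.$$
By Theorem \ref{thmgeneral}, the expected number of $v\neq r$ with $f(v)\neq T(v)$ is at most $27n^{1/3}K^{2/3}(\log n)^{5/3}$. Each such $v$ contributes at most two edges to $E(f)\,\Delta\,E(T)$, and $r$ contributes at most one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mainapp}]
For (i), sample the root first and then apply Theorem \ref{thmupper}. This gives a coupling with $\E\abs{g(T)-g(f)}=o(\sqrt n)$, which implies both assertions.

For (ii), take the digraph and the function $g$ from the proof of Theorem \ref{thmlower}. Then $g(f)$ is a sum of $n$ independent terms in $[-1,1]$, so Lemma \ref{hoeffding} gives the tail bound. The statement about the means follows from \eqref{gap}.
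\end{proof}

\begin{remark}
Suppose that an Eulerian digraph has minimum out-degree $d\geq2$. A given vertex lies on a cycle of $f$ of a given length with probability at most $1/d$, and at most $n/d$ cycles are longer than $d$. So $K\leq(n/d)(2+\log d)$, and Theorem \ref{thmupper} gives
$$\E\abs{E(f)\,\Delta\,E(T)}=O\big(nd^{-2/3}(\log d)^{2/3}(\log n)^{5/3}\big).$$
When $d\geq(\log n)^{10}$, this is of smaller order than the bound proved in \cite{mp26} for undirected graphs. We make no claim of optimality in $d$, or for undirected graphs, since the examples of Theorem \ref{thmlower} are directed and have bounded degree.
\end{remark}

\section{Appendix: Standard Results}\label{secapp}

\begin{theorem}[\embolden{Matrix-Tree Theorem}, {\cite{chaiken82}}]\label{mtt}
Let $P$ be a stochastic matrix on a finite set $V$, and let the $f(v)$ be independent with laws $P(v,\cdot)$. For nonempty $U\subseteq V$, the probability that every cycle of $f$ meets $U$ equals the determinant of the submatrix of $I-P$ indexed by $V\setminus U$.
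\end{theorem}

\begin{theorem}[\embolden{Markov Chain Tree Theorem}, {\cite{at89}}]\label{mctt}
Give the edges of a finite strongly connected digraph positive weights $a(u,v)$. Let $F_v$ be the sum, over the trees rooted at $v$, of the product of their edge weights. Then $(F_v)$ is, up to a scalar, the unique solution of the balance equations
$$\sum_{u\colon u\to v}F_u\,a(u,v)=F_v\sum_{u\colon v\to u}a(v,u),\qquad\forall\,v.$$
\end{theorem}

\begin{lemma}[\embolden{Hoeffding's Inequalities}, {\cite{hoeffding63}}]\label{hoeffding}
If $Y$ has mean zero and takes values in an interval of length $a$, then $\E e^{\theta Y}\leq e^{\theta^2a^2/8}$ for all $\theta\in\R$. If $S$ is a sum of $n$ independent random variables with values in $[-1,1]$, then $\P(\abs{S-\E S}>t)\leq2e^{-t^2/(2n)}$ for all $t>0$.
\end{lemma}

\end{document}
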